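# Beating Factor Two for Facility Accessibility Improvement on Networks with Dense Clients

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the facility accessibility improvement problem (FAIP), we add $k$ edges to a connected, undirected, unweighted network $G=(V,E)$ to bring clients closer to a fixed facility. For the maximum accessibility cost, Thach, Wang, and Chan obtain the approximation ratio $2-1/OPT$, which tends to 2 as the optimum grows. We improve this ratio when the clients are spread densely over the network. Let $\rho$ be the largest distance from a node to its nearest client or the facility. For every fixed $\gamma\in(0,1)$, we give a deterministic $O((k+|V|^\gamma)|E|)$-time algorithm that adds $k$ edges and has ratio**
$$2-\frac{1}{\min\{OPT,\ (2\rho+1)M\}},\qquad M=2^{O(k^{5/3}\log 2k)}.$$
**The bound is never worse than the earlier one, and it stays away from 2 whenever $k$ and $\rho$ are bounded. A dependence on $\rho$ is necessary under the Strong Exponential Time Hypothesis. The same algorithm is a $(2-1/M)$-approximation, with additive error below 1, for $k$-center on unweighted graphs. Previous algorithms with a factor below 2 for general $k$ had running times of degree at least $k/2$.**

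***Index Terms*—network, approximation algorithms, $k$-center**

## I. Introduction

A facility that is already in operation can rarely be moved, but the network around it can often be extended. Berman, Ingco, and Odoni [2] studied how to choose such extensions so as to help the worst-served client. In the basic version, we add $k$ edges to minimize the *maximum accessibility cost* (MAC), the largest distance from a client to the facility.

Thach, Wang, and Chan [1, Theorem 2] show that farthest-first traversal (FFT) achieves MAC at most $2OPT-1$. The factor 2 arises because FFT connects the facility to clients, and a chosen client may lie on the boundary of its optimal cluster. A node slightly closer to the center of that cluster would do better. The difficulty is to find the right direction for all $k$ unknown centers without trying $|V|^{\Omega(k)}$ possibilities.

### A. Our Contributions

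We consider connected, undirected, unweighted networks, with $\rho$ and $M$ as in the abstract.

1) For every fixed $\gamma\in(0,1)$, we find in deterministic time $O((k+|V|^\gamma)|E|)$ a set of $k$ edges with MAC at most
$$\min\{2OPT-1,\ (2-1/M)(OPT+\rho)\}$$
(Theorem 7). When every node hosts a client, this is a $(2-1/M)$-approximation with no additive error.

2) We obtain the corresponding result for $k$-center on unweighted graphs (Corollary 8).

3) We observe, by a standard reduction, that under the Strong Exponential Time Hypothesis (SETH) the gain over 2 in this running time must decay like $1/\rho$ for each fixed $k\ge2$ (Proposition 9).

Our algorithm works through a geometric sequence of distance scales, and $\log M$ is proportional to their number. Approaching one unknown center cheaply uses $\Theta(k)$ scales, so treating the centers one at a time gives $M=2^{O(k^2)}$.

Our main technical contribution is to make this exponent subquadratic. An exploration procedure (Lemma 4) either completes the solution or exposes about $k^{1/3}/\log k$ new centers within the same $O(k)$ scales. It lets a single endpoint take many steps of decreasing length, each toward a different group of unserved nodes, so that one edge does the work of many.

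### B. Related Works

**Facility Accessibility Improvement Problems.** The methods in [2] are heuristics and integer programs. With clients at all nodes, Perumal, Basu, and Guan [3] prove the ratio $2+1/OPT$, and Demaine and Zadimoghaddam [4] obtain $1+\epsilon$ using $O(k\log|V|)$ edges. The ratio $2-1/OPT$ of [1] holds for arbitrary clients and builds on Gonzalez's algorithm [5].

**$k$-Center on Graphs.** Near-linear time suffices for a randomized 2-approximation [6] and a deterministic $(2+\epsilon)$-approximation [7]. The closest work to ours is by Jin, Kirkpatrick, Vassilevska Williams, and Wein [8], who first beat the factor 2 for general $k$ on unweighted graphs. They obtain the factor $2-1/(2k-1)$, with additive error below 1, in randomized time $\tilde O(|V||E|+|V|^{k/2+1})$. Their exponent remains at least $k/2$ with fast matrix multiplication.

Our factor is closer to 2 than theirs, but our exponent does not depend on $k$. Their lower bounds show that, under SETH, the factor of any such algorithm must tend to 2 as $k$ grows.

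**Radius Approximation and Reweighting.** Searching through nested balls of rapidly decreasing size is an idea of Cairo, Grossi, and Rizzi [9] for the radius and diameter; see [10] for a deterministic counterpart of their result. The settling operation of Section III-A is a variant of that idea. The alternative between a small cover and a small set of witnesses in Section III-B is in the spirit of Clarkson's method [11].

### C. Outline

Section II fixes the notation. Section III presents and analyzes the algorithm. Section IV explains why the distribution of the clients matters.

## II. Preliminaries: Notations and Problems

### A. Notations

Let $G=(V,E)$ be a connected, undirected, unweighted network with distance function $d$. We write $B(u,x)=\{v:d(u,v)\le x\}$ and $d(v,U)=\min_{u\in U}d(v,u)$, with $d(v,\varnothing)=\infty$. The facility is at $s\in V$, and $X\subseteq V$ is the set of client locations. Define
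$$\rho=\max_{v\in V}d(v,X\cup\{s\}).$$
Let $H_\sigma=1+\frac12+\dots+\frac1\sigma$, with $H_0=0$. All ties are broken by a fixed order.

### B. Minimizing MAC

For $U\subseteq V$, let
$$cost_U(v)=\min\{d(v,s),\ 1+d(v,U)\}.$$
This is the distance from $v$ to $s$ once $s$ is joined to every node of $U$. Some optimal solution uses only edges incident to $s$ [1, Lemma 1], so
$$OPT=\min_{|U|\le k}\ \max_{x\in X}cost_U(x).$$
We therefore describe a solution by its set $U$ of endpoints. If it needs fewer than $k$ new edges, the others are added arbitrarily. We assume $k\ge1$ and $OPT\ge1$.

Let $OPT_V$ be the optimum for $X=V$. Since $cost_U$ changes by at most 1 along an edge and vanishes at $s$,
$$OPT\le OPT_V\le OPT+\rho. \tag{1}$$

We use FFT in the following form: starting from $U=\varnothing$, add a client location of largest $cost_U$, and do this $k$ times.

**Lemma 1** ([1]). *FFT has MAC at most $2OPT-1$ and runs in $O(k|E|)$ time.*

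*Proof.* Suppose that some client ends with cost at least $2OPT$. This client and the $k$ chosen ones are farther than $OPT$ from $s$, and their pairwise distances are at least $2OPT-1$. Yet two of them lie within $OPT-1$ of the same optimal endpoint, a contradiction. Each step takes one breadth-first search. □

## III. Scalable Algorithms for Minimizing MAC

Fix $\gamma\in(0,1)$. Constants in $O(\cdot)$ may depend on $\gamma$. Set
$$\theta=\lceil 8/\gamma\rceil,\qquad \lambda=\lceil1+\ln(\theta k)\rceil,\qquad m=\lceil k^{1/3}/\lambda\rceil,$$
$$a=2\theta m^2\lambda^2,\qquad \Lambda=2a\lambda,\qquad W=m\Lambda+\theta k.$$
Note that $m\le k$ and $H_k\le\lambda$.

The algorithm works in phases, each using $W$ scales. A phase that starts with a remaining budget of $\kappa\ge1$ endpoints chooses
$$b=b(\kappa)=\min\{m,\lceil\kappa/2\rceil\}$$
of them. Let $P$ be the number of steps $\kappa\mapsto\kappa-b(\kappa)$ that lead from $k$ to 0, and put
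$$T=PW,\qquad M=2\cdot5^T.$$
We have $k/m\le P\le k/m+\log_2(2m)+1$. Also $m\lambda=O(k^{1/3})$, so $W=4\theta m^3\lambda^3+\theta k=O(k)$. Hence
$$4\theta km^2\lambda^3\le T=O(k^{5/3}\log 2k). \tag{2}$$

Until Theorem 7, fix an integer $r$ with $M\le r\le|V|$, which serves as a guess for $OPT_V-1$. Define
$$\delta=\lfloor r/M\rfloor,\qquad \ell_j=5^j\delta\quad(0\le j\le T).$$
Then $\delta\ge1$ and $2\ell_T\le r$. Our aim is to give every node cost at most $2r+1-\delta$.

### A. Probes

A *probe* is a pair $(u,j)$ of a node and a *level* $j\in\{0,\dots,T\}$. It represents an endpoint that is now at $u$ and may still travel a distance $\ell_j$. We use three notions.

- The probe $(u',j')$ *descends* from $(u,j)$ if $d(u,u')+\ell_{j'}\le\ell_j$. This relation is transitive.
- The probe $(u,j)$ *secures* a node $v$ if $d(u,v)+\ell_j\le2r-\delta$.
- For a set $D\subseteq V$, let $D(u,j)=\{c\in D:d(u,c)\le r+\ell_j\}$.

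Suppose that $(u',j')$ descends from $(u,j)$. By the triangle inequality, it secures every node that $(u,j)$ secures. Moreover, $B(u',\ell_{j'})\subseteq B(u,\ell_j)$ and $D(u',j')\subseteq D(u,j)$.

For $j\ge1$, the *menu* $L(u,j)$ is a greedily chosen maximal subset of $B(u,4\ell_{j-1})$ whose pairwise distances exceed $2\ell_{j-1}$. A *move* replaces $(u,j)$ by $(u',j-1)$ for some $u'\in L(u,j)$. Every move produces a descendant.

To *$p$-settle* a probe, we repeat the following *forced move* while its menu has more than $|V|^{1/p}$ nodes. Among the first $\lfloor|V|^{1/p}\rfloor+1$ nodes $u'$ of the menu, move to one that minimizes $|B(u',\ell_{j-1})|$. Each iteration takes $O(|V|^{1/p}|E|)$ time by breadth-first search. The level bounds below ensure that we only ever request menus at positive levels.

**Lemma 2.**

*(i) If $j\ge1$ and $d(u,c)\le x$ for some $x\ge r$, then some $u'\in L(u,j)$ has $d(u',c)\le x-2\ell_{j-1}$.*

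*(ii) Any sequence of moves of one probe contains at most $p-1$ moves forced by $p$-settling.*

*Proof.* (i) Follow a shortest path from $u$ to $c$ for $4\ell_{j-1}$ edges, or until it ends, and let $z$ be the node reached. Since $x\ge4\ell_{j-1}$, we have $d(z,c)\le x-4\ell_{j-1}$. By maximality, the menu contains a node within $2\ell_{j-1}$ of $z$.

(ii) The balls $B(u',\ell_{j-1})$ for $u'\in L(u,j)$ are disjoint subsets of $B(u,\ell_j)$. A forced move therefore divides the size of the probe's ball by more than $|V|^{1/p}$, and no move increases it. This size always lies between 1 and $|V|$. □

### B. Covering by Teams of Probes

In this subsection and the next, fix a nonempty set $Y\subseteq V$, a budget $1\le\kappa\le k$, and a level $J$ with $W\le J\le T$. Put
$$b=b(\kappa),\qquad g=\theta m\lambda\kappa,\qquad K=|V|^{1/g}.$$
A *completion* is a set $S$ of at most $\kappa$ nodes with $d(v,S)\le2r-\delta$ for all $v\in Y$.

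A *configuration* is a sequence of $h\ge0$ *teams*. Team $i$ consists of a *base* probe $(u_i,j_i)$ and an integer *size* $\sigma_i\ge1$. We require that each base descends from $(v,J)$ for some $v\in Y$, and that
$$\sum_{i=1}^h\sigma_i\le b-1,\qquad j_i\ge J-i\Lambda+2aH_{\sigma_i}. \tag{3}$$

Team $i$ has *slots* $q=1,\dots,\sigma_i$, each holding one probe. A *joint move* consists of one move for every slot. If $h=0$, the only joint move is the empty one.

Algorithm 1 tries to build a completion from a configuration. Slots with larger $q$ keep their probes longer.

---
**Algorithm 1** Trial

**Input:** A configuration
**Output:** A completion, or stalled probes and a set $Z$

1. Set $Y_0\leftarrow Y$.
2. **For** each round $\tau=1,\dots,g$:
   - (a) In each slot $q$ of each team $i$, if $\lceil aq/\sigma_i\rceil$ divides $\tau-1$, retire the current probe (if any) and insert a new copy of $(u_i,j_i)$.
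   - (b) $\theta m$-settle the probe in every slot.
   - (c) Perform a joint move that minimizes $|Y_\tau|$, where $Y_\tau$ is the set of nodes of $Y_{\tau-1}$ secured by none of the moved probes.
3. **If** $Y_g=\varnothing$, return the nodes of all probes, including the retired ones.
4. Take the first $\tau$ with $|Y_\tau|\ge|Y_{\tau-1}|/K$. Call the probes held after step 2(b) of this round *stalled*.
5. Return the stalled probes and a set $Z\subseteq Y_{\tau-1}$ such that every joint move of the stalled probes leaves some node of $Z$ unsecured.

---

**Lemma 3.** *Algorithm 1 has the following properties.*

*(i) After step 2(b), the level $j$ of the probe in slot $q$ of team $i$ satisfies $j-2\ge J-i\Lambda+2aH_{\sigma_i-q}$.*

*(ii) A set returned in step 3 is a completion.*

*(iii) If $Y_g\neq\varnothing$, then the round in step 4 exists, and $Z$ can be chosen greedily with $1\le|Z|\le K(1+\ln|V|)$.*

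*Proof.* (i) Since its insertion, the probe has made at most $\lceil aq/\sigma_i\rceil-1$ moves in step 2(c). By Lemma 2(ii), it has made at most $\theta m-1$ forced moves. As $1+\theta m\le a/m\le aq/\sigma_i$, we get
$$j-2\ \ge\ j_i-\lceil aq/\sigma_i\rceil-\theta m\ \ge\ j_i-2aq/\sigma_i.$$
Now apply (3) and the inequality $q/\sigma_i\le H_{\sigma_i}-H_{\sigma_i-q}$.

(ii) Every node of $Y$ is secured by some probe, and it remains secured when that probe moves. The number of probes inserted is at most
$$\sum_{i=1}^h\sum_{q=1}^{\sigma_i}\Big(1+\frac{g\sigma_i}{aq}\Big)\le(b-1)\Big(1+\frac{g\lambda}{a}\Big)=(b-1)\Big(1+\frac{\kappa}{2m}\Big)\le\kappa.$$
The last step uses $b-1\le\kappa/2$ and $b-1\le m$.

(iii) If every round had $|Y_\tau|<|Y_{\tau-1}|/K$, then $|Y_g|<|V|/K^g=1$. So the round exists.

The joint move performed in that round was optimal. Hence every joint move leaves at least a $1/K$ fraction of $Y_{\tau-1}$ unsecured. By averaging, for any family of joint moves, some node is left unsecured by at least a $1/K$ fraction of the family. Add such a node to $Z$, discard the joint moves that leave it unsecured, and repeat.

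There are fewer than $m$ slots, and each menu has at most $|V|^{1/(\theta m)}$ nodes, so there are at most $|V|^{1/\theta}$ joint moves. The process therefore ends within $1+K\ln|V|$ steps. □

### C. Exploring the Network

A failed trial suggests two ways to change the configuration: start a new team at a node of $Z$, or restart an existing team from one of its stalled probes. Algorithm 2 tries all such changes. It is first called with the empty configuration and an empty global list $\mathcal L$.

---
**Algorithm 2** Explore

**Input:** A configuration with $h$ teams
**Output:** A completion, or probes appended to $\mathcal L$

1. Run Algorithm 1. If it finds a completion, stop the entire exploration and return it.
2. **For** each $z\in Z$:
   - Append $(z,J-h\Lambda)$ to $\mathcal L$.
   - For each $\sigma\ge1$ with $\sigma+\sum_i\sigma_i\le b-1$, recurse with an additional team of base $(z,J-h\Lambda)$ and size $\sigma$.
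3. **For** each slot $q$ of each team $i$, with stalled probe $(u,j)$:
   - Append $(u,j-2)$ to $\mathcal L$.
   - For each $1\le\sigma\le\sigma_i-q$, recurse with team $i$ replaced by a team of base $(u,j-2)$ and size $\sigma$.

---

**Lemma 4.** *Algorithm 2 runs at most*
$$A=m^{2m^2}\big(K(1+\ln|V|)\big)^m$$
*trials. It returns either a completion or a list $\mathcal L$ of at most $A$ probes with the following properties.*

*(i) Every probe in $\mathcal L$ has level at least $J-m\Lambda$ and descends from $(v,J)$ for some $v\in Y$.*

*(ii) For every $D\subseteq V$ with $|D|\le b-1$, some $(u,j)\in\mathcal L$ has $D(u,j)=\varnothing$.*

*Proof.* Every recursive call receives a valid configuration. The level condition in (3) holds in step 2 because $\Lambda\ge2aH_\sigma$, and in step 3 by Lemma 3(i). Descent is preserved by moving a probe and by lowering its level. Since $h<m$, the same observations prove (i).

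For the count, regard each appended probe as a leaf of the recursion tree, reached by choosing size 0. A path from the root to a leaf uses step 2 at most $m$ times. It creates at most $m-1$ teams of positive size, and each takes at most $m-1$ successive positive sizes. Hence the path has at most $(m-1)^2+1\le m^2$ steps.

Apart from the choice of $z$, a step is specified by a slot or the instruction to start a team, together with a size. This gives at most $m^2$ options. By Lemma 3(iii), there are at most $A$ leaves. Every failed trial has a leaf child, so there are also at most $A$ trials.

To prove (ii), assume that no completion is found, and fix $D$. Call a configuration *faithful* if the sets $D_i=D(u_i,j_i)$ are pairwise disjoint and $|D_i|=\sigma_i$ for every $i$. The empty configuration is faithful. The recursion is finite, so it suffices to show that a call on a faithful configuration either appends a probe as in (ii) or recurses on another faithful configuration.

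Every stalled probe $(u,j)$ of team $i$ satisfies $D(u,j-2)\subseteq D_i$. We distinguish two cases.

- **Case 1.** The stalled probe in some slot $q$ of some team $i$ has $|D(u,j-2)|\le\sigma_i-q$. If this set is empty, step 3 appends the required probe. Otherwise, the call in step 3 with $\sigma=|D(u,j-2)|$ is faithful.

- **Case 2.** The stalled probe in every slot $q$ of every team $i$ has $|D(u,j-2)|\ge\sigma_i-q+1$. In each team, process the slots in the order $q=\sigma_i,\dots,1$, and assign to each an unused node of its set $D(u,j-2)$. This is possible because only $\sigma_i-q$ nodes of $D_i$ have been used before slot $q$. In the end, every node of $\bigcup_iD_i$ is assigned to a slot.

  By Lemma 2(i), a probe $(u,j)$ with assigned node $c$ has a move to some $u'$ with $d(u',c)\le r+\ell_{j-2}-2\ell_{j-1}$. The moved probe secures every $v$ with $d(v,c)\le r+\ell_{j-2}$, because
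  $$d(u',v)+\ell_{j-1}\le2r+2\ell_{j-2}-\ell_{j-1}\le2r-\delta.$$
  These moves form a joint move, which leaves some $z\in Z$ unsecured. Lemma 3(i) gives $j-2\ge J-h\Lambda$ in every slot. Thus $d(z,c)>r+\ell_{J-h\Lambda}$ for all $c\in\bigcup_iD_i$, so $D(z,J-h\Lambda)$ is disjoint from every $D_i$.

  If $D(z,J-h\Lambda)$ is empty, step 2 appends the required probe. Otherwise, take $\sigma=|D(z,J-h\Lambda)|$. Then $\sigma+\sum_i\sigma_i\le|D|\le b-1$, so step 2 makes the corresponding call, and it is faithful. □

### D. The Main Algorithm

Algorithm 3 uses the list $\mathcal L$ to approach $b$ optimal endpoints in one phase. Its initial call is Search$(\varnothing,k,T)$. Since $T=PW$, every call with $\kappa\ge1$ has $J\ge W$.

---
**Algorithm 3** Search$(U,\kappa,J)$

**Input:** A set $U$ of at most $k-\kappa$ endpoints, budget $\kappa$, level $J$
**Output:** At most $k$ endpoints, or failure

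1. Set $Y\leftarrow\{v\in V:cost_U(v)>2r+1-\delta\}$.
2. **If** $Y=\varnothing$, return $U$. Otherwise, **if** $\kappa=0$, fail.
3. Run Algorithm 2 for $Y,\kappa,J$. If it finds a completion $S$, return $U\cup S$.
4. $\theta k$-settle every probe of $\mathcal L$. Let $\Pi$ be the union of the menus of the settled probes.
5. **For** each $(z_1,\dots,z_b)\in\Pi^b$, call Search$(U\cup\{z_1,\dots,z_b\},\kappa-b,J-W)$.
6. Return the first solution found, or fail if there is none.

---

**Lemma 5.** *Any solution returned by Algorithm 3 has at most $k$ endpoints and gives every node cost at most $2r+1-\delta$. If $r\ge OPT_V-1$, then a solution is returned.*

*Proof.* The first claim follows from the definitions of $Y$ and of a completion.

For the second, fix a set $C$ of at most $k$ nodes such that every node is within $r+1$ of $s$ or within $r$ of $C$. Call $(U,\kappa,J)$ *good* if there is a set $F\subseteq C$ with
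$$|F|=k-\kappa\qquad\text{and}\qquad d(c,U)\le r-2\ell_J\quad\text{for all }c\in F.$$
The initial call is good.

Consider a good call, a node $v\in Y$, and any $w\in B(v,\ell_J)$. We claim that
$$d(w,c)\le r\quad\text{for some }c\in C\setminus F. \tag{4}$$
Indeed, $d(w,s)>2r+1-\delta-\ell_J\ge r+1$, so $w$ is within $r$ of some $c\in C$. If $c$ were in $F$, then $d(v,U)\le\ell_J+r+(r-2\ell_J)\le2r-\delta$, contrary to $v\in Y$.

If $\kappa=0$, then $F=C$, and (4) forces $Y=\varnothing$. It remains to show that a good call that reaches step 4 makes a good recursive call.

Suppose that we have found a set $D\subseteq C\setminus F$ with $|D|<b$, each of whose nodes is within $r-2\ell_{J-W}$ of $\Pi$. Initially $D=\varnothing$. Lemma 4 gives a probe $(u,j)\in\mathcal L$ with $D(u,j)=\varnothing$. Let $(w,j')$ be this probe after settling. By Lemmas 4(i) and 2(ii),
$$j'-1\ge J-m\Lambda-\theta k=J-W,$$
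and $w\in B(v,\ell_J)$ for some $v\in Y$.

Take $c$ from (4). Since $d(u,c)\le\ell_j+r$, we have $c\notin D$. By Lemma 2(i), the menu $L(w,j')\subseteq\Pi$ contains a node within $r-2\ell_{J-W}$ of $c$. We may therefore add $c$ to $D$.

After $b$ repetitions, the corresponding nodes of $\Pi$ form a tuple whose call is good, with $F\cup D$ in place of $F$. □

**Lemma 6.** *For every integer $r$ with $M\le r\le|V|$, Algorithm 3 runs in time $|V|^{7/\theta}|E|\log^{O(1)}|V|$.*

*Proof.* In a phase with budget $\kappa$, both $|\Pi|$ and the number of trials per call are at most
$$A|V|^{1/(\theta k)}=m^{2m^2}(1+\ln|V|)^m\,|V|^{\frac1{\theta\lambda\kappa}+\frac1{\theta k}}.$$
Let $y=|V|^{1/(\theta mk)}$. From $|V|\ge5^T$ and (2), we get $y\ge e^{2m\lambda}\ge(\theta k)^{2m}$. Hence $m^{2m}\le y$ and $\theta mk\le y$, and so
$$1+\ln|V|=1+\theta mk\ln y\le y(1+\ln y)\le y^2.$$
It follows that $m^{2m^2}(1+\ln|V|)^m\le y^{3m}=|V|^{3/(\theta k)}$.

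Over all phases, $\sum b=k$ and $\sum b/\kappa\le H_k\le\lambda$. Therefore
$$\prod_{\text{phases}}\big(A|V|^{1/(\theta k)}\big)^b\le|V|^{3/\theta+1/\theta+1/\theta}=|V|^{5/\theta}.$$
At each depth of the recursion, this product bounds the number of calls, the number of trials, and the number of probes settled in step 4.

By (2), each of $P$, $g$, $\theta m$, and $\theta k$ is at most $T\le\log_5|V|$. Settling one probe thus takes $|V|^{1/\theta}|E|\log^{O(1)}|V|$ time. So does one round of a trial, which examines at most $|V|^{1/\theta}$ joint moves. Each greedy choice for $Z$ obeys the same bound, and there are at most $|V|^{1/\theta}(1+\ln|V|)$ such choices. A trial therefore takes $|V|^{2/\theta}|E|\log^{O(1)}|V|$ time, which proves the lemma. □

**Theorem 7.** *Fix $\gamma\in(0,1)$. There are a function $M=2^{O(k^{5/3}\log2k)}$ and a deterministic $O((k+|V|^\gamma)|E|)$-time algorithm that, on connected, undirected, unweighted networks with $OPT\ge1$, adds $k$ edges and achieves MAC at most*
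$$\min\Big\{2OPT-1,\ \Big(2-\frac1M\Big)(OPT+\rho)\Big\}.$$
*In particular, its approximation ratio is at most $2-1/\min\{OPT,(2\rho+1)M\}$.*

*Proof.* Run FFT. If $M\le|V|$, also run Algorithm 3 in a binary search over the integers $r\in[M,|V|]$, going down after a success and up after a failure. Return the solution of smallest MAC. Since $7/\theta<\gamma$, Lemmas 1 and 6 give the running time. Lemma 1 gives the bound $2OPT-1$.

If $OPT_V\le M$, then $OPT\le M$ by (1). Thus $2OPT-1\le(2-1/M)OPT$, and the second bound holds as well.

Otherwise, let $r^*=OPT_V-1\in[M,|V|]$. By Lemma 5, every guess $r\ge r^*$ succeeds, so the binary search finds a successful $r\le r^*$. The function $2r+1-\lfloor r/M\rfloor$ is increasing. Hence every node has cost at most
$$2r^*+1-\Big\lfloor\frac{r^*}M\Big\rfloor=2OPT_V-\Big\lceil\frac{OPT_V}M\Big\rceil\le\Big(2-\frac1M\Big)(OPT+\rho).$$

For the ratio, use the first bound when $OPT\le(2\rho+1)M$. In the remaining case,
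$$\Big(2-\frac1M\Big)\Big(1+\frac\rho{OPT}\Big)\le2-\frac1M+\frac{2\rho}{(2\rho+1)M}=2-\frac1{(2\rho+1)M}.\qquad\square$$

The facility enters Algorithm 3 only through the definition of $Y$. Setting $d(v,s)=\infty$ for all $v$ leaves Lemmas 5 and 6 valid, with the optimal $k$-center radius $R$ in place of $OPT_V-1$. When $R<M$, Gonzalez's algorithm [5] already gives radius $2R=2R-\lfloor R/M\rfloor$. We obtain the following.

**Corollary 8.** *Fix $\gamma\in(0,1)$. In a connected, undirected, unweighted graph with optimal $k$-center radius $R$, one can deterministically find $k$ centers of radius at most $2R-\lfloor R/M\rfloor$ in $O((k+|V|^\gamma)|E|)$ time, where $M=2^{O(k^{5/3}\log2k)}$.*

## IV. Limits for Sparse Clients

The gain in Theorem 7 is inversely proportional to $2\rho+1$. The classical reduction for bottleneck problems [12], with subdivided edges, shows that this dependence is needed.

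We use the following consequence of SETH ([13]; see [8, Theorem 3.2]). For fixed $k\ge2$ and $\eta>0$, no $O(n^{k-\eta})$-time algorithm decides whether $k$ of $n$ given sets cover a universe of $O(\log n)$ elements. Here the constant in $O(\log n)$ depends on $k$ and $\eta$.

**Proposition 9.** *Assume SETH, and fix integers $k\ge2$ and $R\ge1$ and a number $\gamma\in(0,1)$. No $O(|V|^\gamma|E|)$-time algorithm has ratio below $2-1/(R+1)$ on all instances with $\rho\le R$.*

*Proof.* Take a set system as above. We may assume that every set is nonempty and every element belongs to some set. Create a node for each set and a client for each element. Join each set to each of its elements by a new path of length $R$, and to $s$ by a new path of length $R+1$. The network has $O(n\log n)$ nodes and edges, and $\rho\le R$. A cover by $k$ sets gives $OPT\le R+1$.

Conversely, suppose that $U$ has MAC at most $2R$. Every client is at distance $2R+1$ from $s$, so it must be within $2R-1$ of $U$. Within that distance, $s$ reaches no client, and a client reaches no other client.

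Any other node $u$ is a set node $S$ or an interior node of a path ending at a set node $S$. Reaching an element outside $S$ from $u$ takes at least $R$ edges to another set node and then $R$ more. So the clients within $2R-1$ of any one endpoint belong to a single set, and $k$ sets cover the universe.

An algorithm with the stated ratio thus returns MAC at most $2R$ exactly when a cover exists. It would decide the set system in $\tilde O(n^{1+\gamma})$ time, contradicting SETH. □

## V. Conclusions

For bounded $k$ and $\rho$, MAC can be approximated within a constant below 2 in time arbitrarily close to linear, and the logarithm of the inverse gain grows subquadratically in $k$. The result is theoretical. It improves on $2-1/OPT$ only when $OPT>(2\rho+1)M$, and $M$ is very large. We make no claim about the total-cost objective or the strategic setting of [1].

The best possible growth of $M$ remains open. In our analysis, exposing $m$ centers takes about $m^3$ scales, and this is what determines the exponent $5/3$. An exploration procedure that uses fewer scales would lower it.
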